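\documentclass[conference,letterpaper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,url}
\allowdisplaybreaks
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\rme}{\mathrm{e}}
\newcommand{\sfD}{\mathsf{D}}
\newcommand{\sfR}{\mathsf{R}}
\newcommand{\sfS}{\mathsf{S}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\hQ}{\hat{Q}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{exa}{Example}

\begin{document}
\title{Source Coding with Symbolwise Focal Loss:\\ When Lists Are Optimal}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When the focal loss is charged once per block, its distortion-rate function is known to equal that of the log loss. This paper asks what happens when it is charged on every symbol of a finite memoryless source with entropy $H>0$. Suppose that the focus parameter satisfies $\gamma\ge1$ and that no symbol has probability above $1/K$, where the integer $K$ depends only on $\gamma$. Then, at rates between $H-\log K$ and $H$, the distortion-rate function is the polygon with vertices $(H-\log k,\,(1-1/k)^\gamma\log k)$, $1\le k\le K$, and every optimal soft reconstruction is uniform on a list. For the remaining sources, we determine exactly which part of this polygon is attained. Two further results hold for all sources and all $\gamma>0$. The slope at rate $H$ is $-1/\max(2^\gamma,1+\gamma)$, which shows that the condition $\gamma\ge1$ is necessary. Moreover, optimal reconstructions have full support below a critical rate, and fewer than $2\gamma+9$ atoms above it, whatever the alphabet size.
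\end{abstract}

\section{Introduction}
In source coding with soft reconstruction, the decompressor announces a probability distribution and pays according to the mass $t$ that it gave to the true outcome. Dytso and Cardone~\cite{DC} proposed to use for this purpose the \emph{focal loss}\footnote{Logarithms are natural. We use the unweighted loss, as~\cite{DC} does after absorbing the weights into the source distribution.}
\begin{equation}
\ell(t)=(1-t)^\gamma\log\frac1t,\qquad \ell(0)=\infty,
\end{equation}
where $\gamma>0$ is the focus parameter. They applied $\ell$ to the mass given to an entire block, and found the distortion-rate function $[H(X)-\sfR]^+$, in which $\gamma$ plays no role.

In object detection, where the loss originates, it is instead evaluated at each location and then summed~\cite{Lin}. For the log loss, the two conventions give the same distortion-rate function. The focal loss, however, is not additive over product distributions. This leads us to the following distortion measure.

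\begin{definition}[Symbolwise focal loss]\label{def:sym}
Let $\cP(\cX)$ be the probability simplex on a finite set $\cX$. The distortion between $x^n\in\cX^n$ and $(Q_1,\ldots,Q_n)\in\cP(\cX)^n$ is $\frac1n\sum_{i=1}^n\ell(Q_i(x_i))$.
\end{definition}

Which distributions should the decompressor announce under Definition~\ref{def:sym}, and at what cost? The log loss has no preference: every test channel is optimal at its own rate, provided that the posterior is announced. We show that the focal term breaks this tie in a rigid way. For $\gamma\ge1$ and rates near the entropy, only uniform distributions on subsets survive, and the smooth loss $\ell$ produces a piecewise linear trade-off.

\subsection{Literature Review}
Source coding under the log loss, and its relation to list decoding of whole blocks, is treated in~\cite{CW}; see~\cite{SV} for the single-shot theory. The work closest to ours is~\cite{DC}. Its converse for single-shot codes of size $M$ reads
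\begin{equation}\label{eq:DC}
d^*(M;\gamma)\ge[H(X)-\log M-h_\gamma(|\cX|)]^+,\qquad
h_\gamma(|\cX|)=\max_{Q\in\cP(\cX)}\log\sum_xQ(x)^{(1-Q(x))^\gamma}.
\end{equation}
In~\cite[Prop.~2]{DC}, which draws on~\cite{MSE} among other sources, this maximum is reduced to distributions whose positive entries are equal with one possible exception. Our main technical task is to exclude that exception, for a whole family of such maximizations.

The minimizer of the expected focal loss is studied in~\cite{Char,SCD}, and bounds relating this loss to the cross-entropy appear in~\cite{Muk,SCD}. These works involve no rate constraint. Piecewise linear bounds with uniform distributions at the corners are familiar from the comparison of entropy with error probability~\cite{FM} and with the index of coincidence~\cite{HT}. They bound the entropy from below, whereas ours bounds it from above.

For two symbols and $\gamma\ge1$, the inequality that we need turns out to be
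\begin{equation}\label{eq:Cir}
a^{(2b)^\gamma}+b^{(2a)^\gamma}\le1,\qquad a,b\ge0,\quad a+b=1.
\end{equation}
C\^irtoaje~\cite{Cir} proved it for $\gamma=1$ and conjectured it for $\gamma\ge1$, and Miyagi and Nishizawa~\cite{MN} proved the conjecture. We include a short proof because we need strict inequality. Theorem~\ref{thm:max} below extends~\eqref{eq:Cir} to any number of variables and to other exponents.

\subsection{Paper Contributions and Outline}
Section~\ref{sec:def} sets up the problem. Section~\ref{sec:conv} proves a maximum principle, which gives a closed form for $h_\gamma$, and derives the converse from it. Section~\ref{sec:ach} finds, for $\gamma\ge1$, all sources and rates at which the converse is tight, and computes the slope at the entropy for all $\gamma>0$. Section~\ref{sec:crit} establishes the critical rate and gives examples. Section~\ref{sec:concl} states what remains open. The two analytic lemmas are proved in the appendices.

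\section{Definitions and Preliminaries}\label{sec:def}
Throughout, $\gamma>0$, and the source is i.i.d.\ with a distribution $P$ of full support on $\cX$, where $2\le|\cX|<\infty$. We write $H=H(X)$ and $p_{\max}=\max_xP(x)$, and we consider rates $\sfR\in[0,H]$.

A code of rate $\sfR$ maps $\cX^n$ into at most $\rme^{n\sfR}$ messages, and maps each message into $\cP(\cX)^n$. Let $\sfD(\sfR)$ be the limit, as $n\to\infty$, of the least expected distortion under Definition~\ref{def:sym}. The rate-distortion theorem~\cite{Berger} gives
\begin{equation}\label{eq:single}
\sfD(\sfR)=\min\big\{\bbE[\ell(\hQ(X))]:I(X;\hQ)\le\sfR\big\},
\end{equation}
where $\hQ$ is a random element of $\cP(\cX)$ with finitely many values. The value $\ell(0)=\infty$ causes no difficulty, since each reconstruction can be mixed with an arbitrarily small amount of the uniform distribution. The function $\pi\mapsto\min_Q\sum_x\pi(x)\ell(Q(x))$ is concave and upper semicontinuous on a simplex, hence continuous. By the support lemma and compactness, the minimum in~\eqref{eq:single} is therefore attained. We call a minimizer an \emph{optimal reconstruction}. The function $\sfD$ is convex and continuous, and it vanishes only at $\sfR=H$.

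\begin{definition}
A \emph{list} of size $k$ is the uniform distribution on a $k$-element subset of $\cX$. Its loss on a member of the subset is
\begin{equation}
d_k=\ell(1/k)=(1-1/k)^\gamma\log k.
\end{equation}
Let $h^\star=\max_{k\ge1}(\log k-d_k)$, and let $K$ be the largest integer attaining this maximum.
\end{definition}
The sequence $\log k-d_k$ is zero at $k=1$, positive afterwards, and tends to zero. Hence $K$ exists, depends only on $\gamma$, and is at least two.

\begin{definition}
On $[0,\log K]$, let $\Phi$ and $\alpha$ be the piecewise linear interpolations of
\begin{equation}
\Phi(\log k)=d_k,\qquad\alpha(\log k)=1/k,\qquad 1\le k\le K.
\end{equation}
For $s>\log K$, let $\Phi(s)=s-h^\star$. Finally, let $\mu=\max(2^\gamma,1+\gamma)$.
\end{definition}
Note that $\mu=2^\gamma$ for $\gamma\ge1$, while $\mu=1+\gamma>2^\gamma$ for $\gamma<1$.

\section{Converse}\label{sec:conv}
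\subsection{Auxiliary Results}
For $\lambda>0$, define
\begin{equation}
f_\lambda(t)=\rme^{-\lambda\ell(t)}=t^{\lambda(1-t)^\gamma},\qquad Z_\lambda(Q)=\sum_{x\in\cX}f_\lambda(Q(x)).
\end{equation}
A list of size $k$ has $\log Z_\lambda=\log k-\lambda d_k$, and $h_\gamma(|\cX|)=\max_Q\log Z_1(Q)$. The next two lemmas are proved in Appendices~\ref{app:shape} and~\ref{app:two}.

\begin{lemma}\label{lem:shape}
Let $\lambda\ge1$.
\begin{enumerate}
\item For some $t_0\in(0,1)$, the function $w(t)=-t\ell'(t)$ increases strictly on $(0,t_0]$ from $w(0^+)=1$, and decreases strictly to $0$ on $[t_0,1)$.
\item For some $c\in(0,1)$ with $1/c<2\gamma+8$, we have $f_\lambda''>0$ on $(0,c)$ and $f_\lambda''<0$ on $(c,1)$.
\item If $0<b<a\le1/2$ and $f_\lambda'(b)=f_\lambda'(a)$, then $2f_\lambda''(b)+f_\lambda''(a)>0$.
\end{enumerate}
\end{lemma}
Part~1 is known~\cite[Prop.~3]{SCD}, and the convex-concave shape of $f_1$ is stated in~\cite[Lemma~1]{DC}. Part~3 is the key new estimate.

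\begin{lemma}\label{lem:two}
If $0<b<1/2$ and $a=1-b$, then $f_\mu(a)+f_\mu(b)<1$ and $f_1'(b)>f_1'(a)$.
\end{lemma}

\begin{theorem}\label{thm:max}
Let $\lambda\ge1$, and suppose that $\gamma\ge1$ or $\lambda=1$. Then every maximizer of $Z_\lambda$ on $\cP(\cX)$ is a list. In particular, for all $\gamma>0$,
\begin{equation}\label{eq:hclosed}
h_\gamma(|\cX|)=\max_{1\le k\le|\cX|}\big(1-(1-1/k)^\gamma\big)\log k.
\end{equation}
In addition, $Z_\mu(Q)\le1$ for all $\gamma>0$ and all $Q\in\cP(\cX)$.
\end{theorem}
\begin{IEEEproof}
First let $\gamma>0$ and $\lambda\ge1$ be arbitrary, and let $Q$ be a maximizer that is not a list. The derivative $f_\lambda'$ takes a common value on the positive entries of $Q$. By part~2 of Lemma~\ref{lem:shape}, these entries take exactly two values $b<c<a$. The value $b$ occurs only once, since otherwise moving mass between two of its copies would increase $Z_\lambda$.

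Suppose that $a$ occurs at least twice, so that $a<1/2$. Replace the entries $(b,a,a)$ by $(b+2\epsilon,a-\epsilon,a-\epsilon)$. At $\epsilon=0$, the second derivative of $Z_\lambda$ is $4f_\lambda''(b)+2f_\lambda''(a)$, which is positive by part~3 of Lemma~\ref{lem:shape}. This contradicts maximality. Hence $Q$ has exactly two atoms, $b<1/2$ and $a=1-b$.

For $\lambda=1$ this is impossible, because $f_1'(b)\ne f_1'(a)$ by Lemma~\ref{lem:two}. Now let $\gamma\ge1$, so that $f_\mu(1/2)=1/2$. If $\lambda\ge\mu$, then $Z_\lambda(Q)\le Z_\mu(Q)<1$, and a point mass does better than $Q$. If $\lambda<\mu$, the concavity of $z\mapsto z^{\lambda/\mu}$ gives
\begin{equation}
Z_\lambda(Q)\le2\big(Z_\mu(Q)/2\big)^{\lambda/\mu}<2\,(1/2)^{\lambda/\mu}=2f_\lambda(1/2),
\end{equation}
and a list of size two does better. This proves the first claim and~\eqref{eq:hclosed}.

For the last claim, we have shown that a maximizer of $Z_\mu$ is a list or has two unequal atoms. Lemma~\ref{lem:two} covers the second case. In the first case $Z_\mu\le1$, because $\mu d_k\ge\mu2^{-\gamma}\log k\ge\log k$.
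\end{IEEEproof}

\begin{prop}\label{prop:lines}
Let $\eta(\lambda)=\max_{j\ge1}(\log j-\lambda d_j)$ for $\lambda\ge1$. Put $\lambda_K=1$ and
\begin{equation}
\lambda_k=\frac{\log(k+1)-\log k}{d_{k+1}-d_k},\qquad1\le k<K.
\end{equation}
For $k<K$, we have $\lambda_k\ge1$, and $\eta(\lambda_k)$ is attained exactly at $j\in\{k,k+1\}$. Moreover,
\begin{equation}\label{eq:lines}
\Phi(s)=\max_{1\le k\le K}\frac{s-\eta(\lambda_k)}{\lambda_k},\qquad s\ge0,
\end{equation}
and the $k$-th term equals $\Phi$ on the linear piece that starts at $\log k$.
\end{prop}
\begin{IEEEproof}
The function $s\mapsto s-\lambda\ell(\rme^{-s})$ has derivative $1-\lambda w(\rme^{-s})$. For $\lambda\ge1$, part~1 of Lemma~\ref{lem:shape} shows that the function first increases strictly and then decreases strictly. Taking $\lambda=1$, we see that $\log k-d_k$ is non-decreasing for $k\le K$, so $\lambda_k\ge1$. For $\lambda=\lambda_k$, the values at $\log k$ and $\log(k+1)$ agree, so the peak lies between these points. This identifies the maximizing $j$. Each line in~\eqref{eq:lines} has slope at most one and lies on or below every point $(\log j,d_j)$. It therefore lies on or below $\Phi$, and by construction it contains the stated piece.
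\end{IEEEproof}

\subsection{Converse Bound}
\begin{theorem}\label{thm:conv}
Every finitely valued $\hQ$ that is jointly distributed with $X$ satisfies
\begin{align}
\bbE[\ell(\hQ(X))]&\ge H(X|\hQ)/\mu&&\text{if }\gamma>0,\label{eq:conv1}\\
\bbE[\ell(\hQ(X))]&\ge\Phi\big(H(X|\hQ)\big)&&\text{if }\gamma\ge1.\label{eq:conv2}
\end{align}
Consequently, $\sfD(\sfR)\ge(H-\sfR)/\mu$ for $\gamma>0$, and $\sfD(\sfR)\ge\Phi(H-\sfR)$ for $\gamma\ge1$.
\end{theorem}
\begin{IEEEproof}
We use the argument of the Shannon lower bound~\cite{Berger}; for $\lambda=1$ it is the argument that gives~\eqref{eq:DC} in~\cite{DC}. Let $\pi_Q$ be the distribution of $X$ given $\hQ=Q$. Then
\begin{equation}\label{eq:gibbs}
\lambda\sum_x\pi_Q(x)\ell(Q(x))=H(\pi_Q)-\log Z_\lambda(Q)+D\Big(\pi_Q\,\Big\|\,\frac{f_\lambda(Q(\cdot))}{Z_\lambda(Q)}\Big).
\end{equation}
Drop the relative entropy and average over $Q$. With $\lambda=\mu$, Theorem~\ref{thm:max} gives~\eqref{eq:conv1}. With $\gamma\ge1$ and $\lambda=\lambda_k$, it gives $\log Z_\lambda(Q)\le\eta(\lambda_k)$, and~\eqref{eq:conv2} follows from~\eqref{eq:lines}. The bounds on $\sfD$ hold because $H(X|\hQ)\ge H-\sfR$ in~\eqref{eq:single}.
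\end{IEEEproof}

\section{Achievability}\label{sec:ach}
Whether the polygon is attained depends on the source only through $p_{\max}$.

\begin{theorem}\label{thm:poly}
Let $\gamma\ge1$, $\sfR\in[0,H]$ and $s=H-\sfR$. Then
\begin{equation}\label{eq:iff}
\sfD(\sfR)=\Phi(s)\quad\Longleftrightarrow\quad s\le\log K\ \text{ and }\ p_{\max}\le\alpha(s).
\end{equation}
In this case, the values of every optimal reconstruction $\hQ$ are lists of size $\lfloor\rme^s\rfloor$ or $\lceil\rme^s\rceil$, and $X$ is uniform on the list given $\hQ$. In particular, if $p_{\max}\le1/K$, then $\sfD(\sfR)=\Phi(H-\sfR)$ on all of $[H-\log K,H]$.
\end{theorem}
\begin{IEEEproof}
\emph{Sufficiency.} Write $s=(1-\tau)\log k+\tau\log(k+1)$ with $\tau\in[0,1)$. The condition $p_{\max}\le\alpha(s)$ forces $|\cX|\ge k$, and $|\cX|\ge k+1$ if $\tau>0$. Mixing two nested lists of sizes $k$ and $k+1$ with weights $1-\tau$ and $\tau$ gives the vector
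\begin{equation}
V=\big(\underbrace{\alpha(s),\ldots,\alpha(s)}_{k},\,1-k\alpha(s),0,\ldots,0\big);
\end{equation}
the second list is omitted if $\tau=0$. Since $p_{\max}\le\alpha(s)$, the vector $V$ majorizes $P$. Hence $P$ is a convex combination of permutations of $V$~\cite{MOA}. This means that $P=\bbE[\hQ]$ for a random list $\hQ$ that has size $k+1$ with probability $\tau$ and size $k$ otherwise. Draw $X$ from $\hQ$. Then $X\sim P$, $I(X;\hQ)=H-s$, and the distortion is $(1-\tau)d_k+\tau d_{k+1}=\Phi(s)$. This matches Theorem~\ref{thm:conv}.

\emph{Necessity.} Let $\sfD(\sfR)=\Phi(s)$ and let $\hQ$ be optimal. Since $\Phi$ is strictly increasing, \eqref{eq:conv2} forces $H(X|\hQ)=s$. Apply~\eqref{eq:gibbs} with the parameter $\lambda_k$ of a piece of $\Phi$ that contains $s$. For each value $Q$ of $\hQ$, the relative entropy must vanish and $\log Z_{\lambda_k}(Q)$ must equal $\eta(\lambda_k)$. By Theorem~\ref{thm:max}, $Q$ is then a list whose size attains $\eta(\lambda_k)$, and so $\pi_Q=Q$.

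Let $N$ be the size of $\hQ$. Then $\bbE[\log N]=s$ and $N\le K$, so $s\le\log K$. We may therefore take $k<K$, and Proposition~\ref{prop:lines} gives $N\in\{k,k+1\}$. Together with $\bbE[\log N]=s$, this shows that $N\in\{\lfloor\rme^s\rfloor,\lceil\rme^s\rceil\}$ and $\bbE[1/N]=\alpha(s)$. Finally, $P(x)=\bbE[\hQ(x)]\le\bbE[1/N]$ for every $x$.
\end{IEEEproof}

The next result shows that the threshold $\gamma=1$ is exact for every source.

\begin{theorem}\label{thm:slope}
For all $\gamma>0$,
\begin{equation}\label{eq:slope}
\lim_{\sfR\uparrow H}\frac{\sfD(\sfR)}{H-\sfR}=\frac1{\max(2^\gamma,1+\gamma)}.
\end{equation}
If $\gamma\ge1$, then $\sfD(\sfR)=2^{-\gamma}(H-\sfR)$ whenever $H-\sfR\le\min\{1,2(1-p_{\max})\}\log2$. If $\gamma<1$, then reconstructions that use only lists are strictly suboptimal at all rates $\sfR<H$ close enough to $H$.
\end{theorem}
\begin{IEEEproof}
For $\gamma\ge1$, apply Theorem~\ref{thm:poly} on $[0,\log2]$, where $\Phi(s)=2^{-\gamma}s$ and $\alpha(s)=1-s/(2\log2)$.

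Let $\gamma<1$. By convexity, the limit in~\eqref{eq:slope} is the infimum of the ratio over $\sfR<H$, and by Theorem~\ref{thm:conv} it is at least $1/(1+\gamma)$. Fix $b\in(0,1/2)$, and put $\epsilon=b^{1+\gamma}$ and $p=\min_xP(x)$. On two fixed symbols, let $\pi=(1-\epsilon,\epsilon)$ and $Q=(1-b,b)$; the same exponent appears in~\cite[Prop.~9]{SCD}. Since $P-p\pi\ge0$, there is a reconstruction that equals $Q$ with probability $p$, with posterior $\pi$, and otherwise equals the point mass at $X$. It satisfies
\begin{equation}
H(X|\hQ)\ge p\epsilon(1+\gamma)\log\frac1b,\qquad
\bbE[\ell(\hQ(X))]\le p\big(\ell(1-b)+\epsilon\ell(b)\big)\le p\epsilon\Big(2+\log\frac1b\Big).
\end{equation}
Letting $b\to0$ proves~\eqref{eq:slope}.

A random list of size $N$ with finite distortion contains $X$. At rate $\sfR$, its distortion is thus $\bbE[d_N]\ge2^{-\gamma}\bbE[\log N]\ge2^{-\gamma}(H-\sfR)$. The last claim follows because $2^{-\gamma}>1/(1+\gamma)$.
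\end{IEEEproof}

\section{Critical Rate, Comparisons, and Evaluations}\label{sec:crit}
\subsection{The Critical Rate}
The saving relative to the log loss is the concave function $\sfS(\sfR)=H-\sfR-\sfD(\sfR)$. We call its smallest maximizer on $[0,H]$ the \emph{critical rate} $\sfR_c$.

\begin{theorem}\label{thm:crit}
Let $\gamma>0$, and let $Q$ be a value of an optimal reconstruction at rate $\sfR$.
\begin{enumerate}
\item If $\sfR<\sfR_c$, then $Q$ has full support.
\item If $\sfR\ge\sfR_c$, then $Q$ has fewer than $2\gamma+9$ atoms.
\item We have $0<H-\sfR_c<\log(2\gamma+9)$. If $p_{\max}\le1/K$, then $\sfR_c=H-\log K$ and $\sfS(\sfR_c)=h^\star$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
At $\sfR=H$, the distortion is zero, so $Q$ is a point mass. If $\sfR=0<\sfR_c$, then $\hQ$ is independent of $X$, and finite distortion requires full support. In all other cases, $\sfR$ minimizes $\sfR'+\lambda\sfD(\sfR')$ over $\sfR'\in[0,H]$ for some $\lambda>0$: take $\lambda=1$ if $\sfR=\sfR_c$, and otherwise let $-1/\lambda$ be a subgradient of $\sfD$ at $\sfR$. Comparing with $\sfR'=\sfR_c$ shows that $\lambda<1$ if $\sfR<\sfR_c$, and $\lambda\ge1$ if $\sfR\ge\sfR_c$. An optimal $\hQ$ then minimizes $I(X;\hQ)+\lambda\bbE[\ell(\hQ(X))]$.

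We recall the standard optimality condition for this objective~\cite{Berger}. For a finitely supported distribution $\nu$ on $\cP(\cX)$, let
\begin{equation}
g_\nu(x)=\sum_{Q'}\nu(Q')f_\lambda(Q'(x)),\qquad\Gamma(\nu)=-\sum_xP(x)\log g_\nu(x).
\end{equation}
By Gibbs' inequality, a reconstruction with distribution $\nu$ has objective at least $\Gamma(\nu)$. Conversely, if $\Gamma(\nu)<\infty$, the channel $\nu(Q')f_\lambda(Q'(x))/g_\nu(x)$ has objective at most $\Gamma(\nu)$. Hence the distribution $\nu$ of an optimal $\hQ$ minimizes $\Gamma$. Perturbing $\nu$ toward a point mass at any $Q'\in\cP(\cX)$ gives
\begin{equation}\label{eq:kkt}
\sum_x\frac{P(x)}{g_\nu(x)}f_\lambda(Q'(x))\le1.
\end{equation}
The left side has $\nu$-average one. So $Q$ maximizes this sum, whose weights are positive and finite.

Let $\lambda<1$. Moving mass $\epsilon$ to a zero entry of $Q$ would gain at least a constant times $\epsilon^\lambda$ and lose only $O(\epsilon)$. Hence there is no zero entry. Let $\lambda\ge1$. By strict convexity, at most one entry of $Q$ lies in $(0,c)$, with $c$ as in Lemma~\ref{lem:shape}. Hence $Q$ has at most $1+1/c<2\gamma+9$ atoms.

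For part~3, Theorem~\ref{thm:slope} shows that $\sfS>0$ just below $H$, so $\sfR_c<H$. Part~2 at $\sfR_c$ gives $H-\sfR_c\le H(X|\hQ)<\log(2\gamma+9)$. By~\eqref{eq:gibbs} and Theorem~\ref{thm:max} with $\lambda=1$, we have $\sfS(\sfR)\le h^\star$. Equality forces lists of size at most $K$, and hence $H-\sfR\le\log K$. If $p_{\max}\le1/K$, the random list in the proof of Theorem~\ref{thm:poly}, which exists for every $\gamma$, attains equality at $\sfR=H-\log K$.
\end{IEEEproof}

\subsection{Comparisons and Examples}
Theorem~\ref{thm:crit} gives the constant in~\eqref{eq:DC} an operational meaning. If $p_{\max}\le1/K$, then $h_\gamma(|\cX|)=h^\star$ is exactly the largest saving per symbol that the focal term provides. Some values follow.
\begin{center}
\begin{tabular}{c|cccccc}
$\gamma$&0.5&1&2&5&20&100\\\hline
$K$&2&3&3&5&12&44\\
$h^\star$ (bits)&0.293&0.528&0.881&1.561&2.956&4.912
\end{tabular}
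\end{center}
The entries for $\gamma\in\{0.5,1,20,100\}$ agree with the plateaus in~\cite[Fig.~1]{DC}.

For $\gamma\ge1$, applying~\eqref{eq:conv2} to a single-shot code gives $d^*(M;\gamma)\ge\Phi([H-\log M]^+)$. This is never weaker than~\eqref{eq:DC}, because $s-\Phi(s)$ is non-decreasing and equals $h_\gamma(|\cX|)$ at $s=\log|\cX|$. Unlike~\eqref{eq:DC}, it is positive whenever $\log M<H$.

\begin{exa}
Let $\gamma\ge1$, and let $X$ be uniform on at most $K$ symbols. Then Theorem~\ref{thm:poly} gives $\sfD$ at every rate. For a fair coin, $\sfD(\sfR)=2^{-\gamma}(\log2-\sfR)$, so it is optimal to send a fraction of the bits and announce $(1/2,1/2)$ for the rest. By Theorem~\ref{thm:slope}, this scheme is suboptimal at high rates for every $\gamma\in(0,1)$.
\end{exa}

\begin{exa}
Take $\gamma=2$, the value recommended in~\cite{Lin}, and any source with $p_{\max}\le1/3$, such as the $\mathrm{Binomial}(100,1/2)$ source of~\cite{DC}. In bits, the distortion grows linearly from $0$ to $1/4$ as the rate drops from $H$ to $H-1$. It then grows linearly to $\frac49\log_23\approx0.704$ at rate $H-\log_23$, where the block distortion of~\cite{DC} is $\log_23\approx1.585$. At this rate, every optimal reconstruction names exactly three symbols. At every lower rate, it gives positive mass to all symbols.
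\end{exa}

\section{Conclusion}\label{sec:concl}
When the focal loss is charged on each symbol, the focus parameter changes the first-order trade-off. For $\gamma\ge1$, the trade-off equals a universal polygon exactly in the range~\eqref{eq:iff}, and only lists attain it there. For every $\gamma>0$, the rate of largest saving separates sparse reconstructions from those of full support.

We have not obtained a formula for the whole curve. It remains to find one below the critical rate, for sources whose largest mass violates~\eqref{eq:iff}, and for the high-rate portion when $\gamma<1$. The first two cases call for an analysis of the weighted maximization in~\eqref{eq:kkt}.

\appendices
\section{Proof of Lemma~\ref{lem:shape}}\label{app:shape}
\emph{Notation.} For $t\in(0,1)$, let
\begin{equation}\label{eq:sigma}
u=1-t,\qquad\Lambda=\frac{\log(1/t)}{u}=\sum_{n\ge0}\frac{u^n}{n+1},\qquad\sigma=t\Lambda=1-\sum_{n\ge1}\frac{u^n}{n(n+1)}.
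\end{equation}
Thus $\Lambda$ decreases from $\infty$ to $1$, $0<\sigma<1$, and $\sigma'>0>\sigma''$. The logarithmic mean of $1$ and $t$ lies between their geometric and arithmetic means, so
\begin{equation}\label{eq:means}
\frac2{1+t}\le\Lambda\le\frac1{\sqrt t}.
\end{equation}
Also, $\Lambda\ge\log(1/t)$ gives $1/\sigma\le\rme^\Lambda/\Lambda$. Differentiation yields $\sigma'=(\Lambda-1)/u$ and $\sigma''=(2\Lambda-1-1/t)/u^2$. Define
\begin{equation}
\kappa=-\frac{u\sigma''}{\sigma'}=\frac{u}{t(\Lambda-1)}-2>0,\qquad
\theta=\frac{u\sigma'}{1+\gamma\sigma}=\frac{\Lambda-1}{1+\gamma\sigma}.
\end{equation}
By~\eqref{eq:means}, we have $u\Lambda/2\le\Lambda-1\le(1-\sqrt t)/\sqrt t$, and therefore
\begin{equation}\label{eq:kappa}
\kappa+2\le\frac2\sigma,\qquad\kappa+1\ge\frac1{\sqrt t}.
\end{equation}

\smallskip\noindent\emph{Part 1.} We have $w=u^\gamma(1+\gamma\sigma)$, so $w(0^+)=1$ and $w(1^-)=0$. The function $q=-w'/w$ satisfies
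\begin{equation}\label{eq:q}
q=\frac{\gamma(1-\theta)}u,\qquad q'=\frac\gamma{u^2}\big(1+\theta\kappa+\gamma\theta^2\big)>0.
\end{equation}
Since $\theta$ decreases strictly from $\infty$ to $0$, part~1 holds with $t_0$ defined by $\theta(t_0)=1$.

\smallskip\noindent\emph{Part 2.} Let $\psi=\log f_\lambda'$ and $r=1/t+q$. From $f_\lambda'=\lambda(w/t)f_\lambda$ and $(w/t)'=-rw/t$, we get
\begin{equation}\label{eq:psi}
\psi'=\frac{\lambda w-1}t-q,\qquad-\psi''=A+r\psi',\qquad\text{where }A=r'+r^2=q'+q^2+\frac{2q}t.
\end{equation}
On $(0,t_0]$, we have $w>1$ and $q\le0$, so $\psi'>0$. On $[t_0,1)$, we have $q\ge0$, so $r>0$ and $A>0$. Hence $\psi''<0$ at every zero of $\psi'$. Since $\psi'\to-\infty$ as $t\to1$, there is exactly one zero $c$, and $c>t_0$. The identity $f_\lambda''=\psi'f_\lambda'$ now gives the claimed signs.

At $t_0$, we have $\Lambda=2+\gamma\sigma>2$, and so
\begin{equation}
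\frac1{t_0}-2\gamma=\frac{4-\Lambda}\sigma\le\frac{[4-\Lambda]^+\rme^\Lambda}\Lambda\le\rme^2<8.
\end{equation}
Here we used that $(4-\Lambda)\rme^\Lambda/\Lambda$ has logarithmic derivative $1-\frac1\Lambda-\frac1{4-\Lambda}\le0$ on $[2,4)$. Thus $1/c<2\gamma+8$.

\smallskip\noindent\emph{Part 3.} Put $B=\gamma(\gamma+3)$. We shall prove that
\begin{equation}\label{eq:curv}
-\psi''(t)>B\ \text{ for }0<t\le c,\qquad-\psi''(t)\le4B\ \text{ for }c\le t\le1/2.
\end{equation}
These bounds suffice. Indeed, the hypotheses give $b<c<a$ and $\Delta=\psi(c)-\psi(b)=\psi(c)-\psi(a)>0$. Then
\begin{equation}
\psi'(b)^2=2\int_b^c(-\psi'')\psi'\,\mathrm{d}t>2B\Delta,\qquad
\psi'(a)^2=2\int_c^a(-\psi'')(-\psi')\,\mathrm{d}t\le8B\Delta.
\end{equation}
Hence $2\psi'(b)+\psi'(a)>0$, and multiplying by $f_\lambda'(b)=f_\lambda'(a)$ gives part~3.

To prove~\eqref{eq:curv}, substitute~\eqref{eq:q} into $A$. The definition of $\theta$ gives $1/t-\gamma\theta=(1+\theta)/\sigma$, so
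\begin{equation}\label{eq:A}
A=\frac\gamma{u^2}\Big[\gamma+1+\theta\kappa+2(1-\theta)\Big(\frac ut-\gamma\theta\Big)\Big]
=\frac\gamma{u^2}\Big[\gamma-1+\theta(\kappa+2)+\frac{2(1-\theta^2)}\sigma\Big].
\end{equation}

\emph{Lower bound in~\eqref{eq:curv}.} On $(0,t_0]$, we have $\theta\ge1$, and
\[
\frac{w''}w=q^2-q'=\frac\gamma{u^2}\big(\gamma(1-2\theta)-1-\theta\kappa\big)<0.
\]
As $w(0^+)=1$, it follows that $(\lambda w-1)/t=(\lambda-1)/t+\lambda(w-1)/t$ is non-increasing there. Thus $-\psi''\ge q'\ge\gamma(\gamma+1+\kappa)/u^2$. On $[t_0,c]$, we have $-\psi''\ge A$ and $\theta\le1$. By~\eqref{eq:kappa}, $2(1-\theta^2)/\sigma\ge(1-\theta)(\kappa+2)$, so~\eqref{eq:A} gives the same bound. In both cases,
\begin{equation}
-\psi''\ge\frac{\gamma(\gamma+1+\kappa)}{u^2}\ge\gamma^2+\frac\gamma{u^2\sqrt t}>B,
\end{equation}
where we used~\eqref{eq:kappa} and $\max_tu^2\sqrt t=16/(25\sqrt5)<1/3$.

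\emph{Upper bound in~\eqref{eq:curv}.} On $[c,1/2]$, we have $-\psi''\le A$ and $0<\theta<1$. By~\eqref{eq:kappa} and~\eqref{eq:A}, it is enough to show that
\begin{equation}\label{eq:goal}
\frac{2(1+\theta-\theta^2)}\sigma-(4u^2-1)\gamma\le1+12u^2.
\end{equation}
There are two cases.
\begin{enumerate}
\item $1/8\le t\le1/2$. The left side is at most $5/(2\sigma)$. The function $\sigma(1+12u^2)=\sigma+12tu\log(1/t)$ is concave on this interval, because $(tu\log(1/t))''=3-1/t-2\log(1/t)\le1-2\log2<0$. Its values at the two endpoints are at least $\frac{63}{16}\log2$ and $4\log2$. Both exceed $5/2$, which proves~\eqref{eq:goal}.
\item $t<1/8$. Now $4u^2-1>2$ and $\Lambda>2$. Also, $\gamma\sigma\ge\gamma\sigma\theta=\Lambda-1-\theta$. The left side of~\eqref{eq:goal} is therefore at most
\[
\frac{2(2+2\theta-\theta^2-\Lambda)}\sigma\le\frac{2[3-\Lambda]^+}\sigma\le[3-\Lambda]^+\rme^\Lambda\le\rme^2,
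\]
while the right side exceeds $10$.
\end{enumerate}
This establishes~\eqref{eq:curv}, and with it Lemma~\ref{lem:shape}.\hfill$\blacksquare$

\section{Proof of Lemma~\ref{lem:two}}\label{app:two}
Let $x=\log(1/b)$ and $y=\log(1/a)$, so that $y<\log2<x$. We keep the functions $\Lambda$ and $\sigma$ of~\eqref{eq:sigma}. The first claim is
\begin{equation}\label{eq:two}
b^{\mu a^\gamma}<1-a^{\mu b^\gamma}.
\end{equation}
Define
\begin{equation}
m=\frac1b\int_0^b\log\frac1{1-z}\,\mathrm{d}z=\sum_{n\ge1}\frac{b^n}{n(n+1)}=1-\sigma(a).
\end{equation}
For $p>0$, Jensen's inequality gives $1-a^p=p\int_0^b(1-z)^{p-1}\,\mathrm{d}z\ge pb\,\rme^{(1-p)m}$. Take $p=(1+\gamma)b^\gamma$ and pass to logarithms. For $\gamma\le1$, we find that~\eqref{eq:two} holds whenever
\begin{equation}
E(\gamma)=\frac{\log(1+\gamma)+m}{1+\gamma}-mb^\gamma-(1-a^\gamma)x>0.
\end{equation}

\smallskip\noindent\emph{Case $\gamma=1$.} Put $v=1-2b\in(0,1)$. The quantity $m$ is convex in $b$, and its tangent at $b=1/2$ gives $m\ge1-\log2-(2\log2-1)v$. Also,
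\[
2bx=(1-v)\log2-(1-v)\log(1-v)\le(1-v)\log2+v-v^2/2.
\]
Therefore,
\begin{equation}
2E(1)=\log2+vm-2bx\ge\big(\tfrac32-2\log2\big)v^2>0.
\end{equation}

\smallskip\noindent\emph{Case $\gamma>1$.} Let $J(z)=-\log(1-\rme^{-z})$, so that $y=J(x)$. For $\gamma\ge1$, the inequality~\eqref{eq:two} is equivalent to
\begin{equation}
G(\gamma)=\gamma\log(2b)+\log y-\log J\big((2a)^\gamma x\big)>0.
\end{equation}
The derivative of $\xi\mapsto-\log J(\rme^\xi)$ is $\Lambda(t)/\Lambda(1-t)$ with $t=\exp(-\rme^\xi)$. It increases with $\xi$, because $\Lambda$ is decreasing. Hence $G$ is convex on $[0,\infty)$. We have $G(0)=0$, and $G(1)>0$ by the previous case. Thus $G(\gamma)\ge\gamma G(1)>0$.

\smallskip\noindent\emph{Case $\gamma<1$ and $b\ge1/\rme$.} For $t\in\{a,b\}$, the function $\gamma\mapsto(1+\gamma)t^\gamma$ has second derivative $t^\gamma(\log t)(2+(1+\gamma)\log t)\le0$ on $[0,1]$. Hence $(1+\gamma)t^\gamma\ge1-\gamma+2\gamma t$. The weighted arithmetic-geometric mean inequality and the case $\gamma=1$ give
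\begin{equation}
f_\mu(a)+f_\mu(b)\le a^{1-\gamma}(a^{2b})^\gamma+b^{1-\gamma}(b^{2a})^\gamma\le1-\gamma+\gamma\big(a^{2b}+b^{2a}\big)<1.
\end{equation}

\smallskip\noindent\emph{Case $\gamma<1$ and $b<1/\rme$.} For $\gamma\in[0,1]$,
\begin{align}
(1+\gamma)^3E''(\gamma)&=2\log(1+\gamma)+2m-3+(1+\gamma)^3\big(xy^2a^\gamma-mx^2b^\gamma\big)\notag\\
&\stackrel{\rm(a)}{\le}2\log2+b+b^2-3+8xay^2\notag\\
&\stackrel{\rm(b)}{\le}2\log2+\rme^{-1}+9\rme^{-2}-3<0.
\end{align}
Step (a) uses $2m\le b+b^2$ and the fact that $(1+\gamma)^3a^\gamma$ increases on $[0,1]$. Step (b) uses $ay^2\le b^2$, which is~\eqref{eq:means} at $t=a$, together with $bx\le1/\rme$ and $b<1/\rme$. So $E$ is concave on $[0,1]$. Since $E(0)=0$, we get $E(\gamma)\ge\gamma E(1)>0$. This proves~\eqref{eq:two} in all cases.

\smallskip\noindent\emph{The second claim.} We compare the two factors of $f_1'(t)=w(t)\cdot f_1(t)/t$ separately. The function $(1-\rme^{-\gamma z})/z$ is decreasing in $z>0$, so
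\begin{equation}
\log\frac{f_1(b)}b=x(1-\rme^{-\gamma y})>y(1-\rme^{-\gamma x})=\log\frac{f_1(a)}a.
\end{equation}
Moreover, $t\sigma'=(\sigma-t)/(1-t)<1$, so
\begin{equation}
\log\frac{w(b)}{w(a)}=\gamma\log\frac ab-\log\frac{1+\gamma\sigma(a)}{1+\gamma\sigma(b)}\ge\gamma\int_b^a\Big(\frac1t-\sigma'(t)\Big)\mathrm{d}t>0.
\end{equation}
Hence $f_1'(b)>f_1'(a)$.\hfill$\blacksquare$

\end{document}
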